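\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\mubar}{\bar\mu}

\begin{document}
\title{Universality of time-changed Zig-Zag processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
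A time change modifies a sampler through one scalar function of the position. We determine what this function can achieve for the Zig-Zag process with canonical switching rates, for any positive $C^2$ target density on $\R^d$, $d\ge2$. A stationary, stochastically continuous process with the target as marginal is a limit of time-changed Zig-Zag positions, in finite-dimensional distributions, if and only if its law is invariant under time reversal. The limits include reversible Markov samplers, randomised Hamiltonian Monte Carlo and space-transformed Zig-Zag processes. The running time of the base process needed for the approximation equals the mean distance travelled by the limit, up to a factor $d$. For reversible Markov limits the transition operators can be made to converge strongly, uniformly in time if the limit is ergodic. As a consequence, when the target has a first moment, the best root mean square error achievable in base time $N$ over Lipschitz observables supported in a cube has exact order $N^{-(d+2)/(2d-2)}$. No time-changed overdamped Langevin diffusion improves on $N^{-1/2}$. These are existence results: the speed functions oscillate on fine scales, and the number of velocity switches cannot stay bounded in general.
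\end{abstract}

\maketitle

\section{Introduction}

Markov chain Monte Carlo (MCMC) algorithms are slow when the target distribution $\mu$ has separated modes, heavy tails or a distorted geometry. Most remedies alter the paths of the sampler, for instance through a change of variables \cite{JG}, a Riemannian metric \cite{GC} or non-local jumps. Bertazzi and Vasdekis \cite{BV} developed a framework that looks much more restrictive. One chooses a scalar \emph{speed function} $s$, runs a standard \emph{base process} with invariant density proportional to $s\mu$, and traverses its path at speed $s$. The resulting process has invariant distribution $\mu$.

Their work raises two questions about the reach of this idea. The first is how time changes compare with space transformations, which they expect to be better suited to complex geometry. The second is how good the best speed function is. For an observable $g$ they suggest, by analogy with importance sampling, a speed resembling $|g-\mu(g)|$. Both are instances of a more basic question: \emph{which samplers can be obtained by choosing $s$, and at what cost?}

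We answer this question for their running example, the Zig-Zag process (ZZP), with a positive $C^2$ target density in dimension $d\ge 2$. Cost is measured by the running time of the base process. In stationarity, the position of a time-changed ZZP obeys two evident constraints. Its law is invariant under time reversal, and it cannot move far unless the base process runs for long. We prove that, in the limit and up to a factor $d$ in the cost, there are no other constraints. The limit may have curved paths, jumps or long memory. In particular, the mean square errors of \emph{any} stationary sampler can be matched by time-changed ZZPs whose cost is asymptotically at most the $\ell_1$ distance that the sampler travels.

\subsubsection*{Related work}
The ZZP was introduced as a general sampler in \cite{BFR}, and its position-dependent speed-up in \cite{VR}. Time-changed Langevin diffusions go back to \cite{RS}; see \cite{BZ,MX} for recent developments. For Langevin dynamics, the optimal biasing potential is studied in \cite{CLSV} and the optimal diffusion coefficient in \cite{CTZ,LPRSS}. These works analyse particular speeds or optimise a particular criterion. They do not describe the set of attainable processes.

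The closest result that we know comes from homogenisation. Camar-Eddine and Seppecher \cite{CS} showed that in three dimensions the forms $\int a|\nabla f|^2$ with scalar $a$ approximate essentially all Dirichlet forms, including non-local ones. This can be read as a universality theorem for reversible diffusions. The thin, highly conducting fibres of that literature are the model for the links in our construction. The ZZP is not determined by a Dirichlet form, however, and its limits need not be Markovian or positively correlated. A second precedent is the approximation of reversible random reflection laws by deterministic mirrors \cite{ABS,Pla}. That result concerns one scattering event, whereas we prescribe the law of a whole path, with its clock, its invariant distribution and its cost. Tao \cite{Tao} embeds flows into potential wells of higher dimension. Here the dimension and the target are fixed.

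\subsubsection*{Contributions and organisation of the paper}
\begin{itemize}[leftmargin=5mm]
\item Section~\ref{sec:framework} fixes the setting and the notion of cost.
\item Section~\ref{sec:universality} contains the main results. Theorem~\ref{thm:main} characterises the limits of time-changed ZZPs and gives two bounds on their cost, each of which is attained. Theorem~\ref{thm:markov} gives a stronger form of convergence for reversible Markov limits.
\item Section~\ref{sec:optimal} treats the optimal speed function. Under moment conditions, a single observable can be estimated with arbitrarily small error at bounded cost, and we find the minimax rate for Lipschitz observables supported in a cube.
\item Section~\ref{sec:space} shows that space-transformed ZZPs are limits of time-changed ones.
\item Section~\ref{sec:discussion} discusses the limitations of the results.
\item The appendices contain the proofs.
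\end{itemize}

\section{Framework}\label{sec:framework}

\subsection{The time-changed Zig-Zag process}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $d\ge2$, and $\mu$ is a probability measure on $\R^d$ with density $\mu(x)=e^{-U(x)}$, where $U\in C^2(\R^d)$.
\end{assumption}

A \emph{speed function} is a function $s\in C^2(\R^d)$ with $\inf s>0$ and $\mu(s)<\infty$. The base process $(Y,\Theta)$ is the ZZP on $\R^d\times\{\pm1\}^d$ for the density $s\mu$. It moves according to $\dot Y=\Theta$, and $\Theta_i$ changes sign at the canonical rate
\[
 \big(-\Theta_i\,\partial_i\ln(s\mu)(Y)\big)_+ .
\]
The time-changed ZZP of \cite{BV,VR} is
\[
 (X^s_t,V^s_t)=(Y_{r(t)},\Theta_{r(t)}),\qquad r(t)=\int_0^t s(X^s_u)\,\dd u .
\]
We call $t$ the \emph{clock time} and $r(t)$ the \emph{base time}. Unless stated otherwise, the process starts from $\mubar=\mu\otimes\mathrm{Unif}(\{\pm1\}^d)$.

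We use two standard facts. First, the base process leaves $s\mubar$ invariant, and its stationary law is unchanged when time and velocity are both reversed \cite{AL,BFR}. Second, the time change of a stationary process is stationary once its law is reweighted by $1/s$, whether or not it is ergodic \cite{Tot}. Hence $(X^s,V^s)$ is stationary under $\mubar$. As $s$ does not depend on the velocity, $(X^s,V^s)$ inherits the reversal symmetry.

Since $\PE\, r(t)=t\mu(s)$, we call $\mu(s)$ the \emph{cost} of $s$. It is the mean base time needed to produce one unit of clock time.

\subsection{Samplers}
\begin{definition}
A \emph{sampler} is a stationary process $Z=(Z_t)_{t\ge0}$ in $\R^d$ that is continuous in probability and has $Z_0\sim\mu$. It is \emph{symmetric} if, for every $T$, the processes $(Z_t)_{t\le T}$ and $(Z_{T-t})_{t\le T}$ have the same finite-dimensional distributions. Its \emph{mean speed} in the norm $\|\cdot\|_p$ is
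\[
 L_p(Z)=\sup_{t>0}\ t^{-1}\,\PE\|Z_t-Z_0\|_p\in[0,\infty].
\]
\end{definition}

A sampler need not be Markovian. We take a measurable version and define, for $g\in L^2(\mu)$,
\[
 e(Z,g)^2=\PE\Big(\int_0^1 g(Z_t)\,\dd t-\mu(g)\Big)^2,\qquad e(s,g)=e(X^s,g).
\]
The horizon $1$ is no restriction, because running $X^s$ until time $T$ amounts to running $X^{Ts}$ until time $1$.

We write $X^{s_n}\Rightarrow Z$ for convergence of finite-dimensional distributions. Because all marginals equal $\mu$, this convergence extends to rough observables and to any initial density.

\begin{lemma}\label{lem:transfer}
Suppose $X^{s_n}\Rightarrow Z$. Then
\[
 \PE\Big[f_0(X^{s_n}_0)\prod_{i=1}^k f_i(X^{s_n}_{t_i})\Big]\longrightarrow \PE\Big[f_0(Z_0)\prod_{i=1}^k f_i(Z_{t_i})\Big]
\]
for $f_0\in L^1(\mu)$ and bounded measurable $f_1,\dots,f_k$. Moreover $e(s_n,g)\to e(Z,g)$, uniformly for $g$ in compact subsets of $L^2(\mu)$.
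\end{lemma}
\begin{proof}
Approximate each $f_i$ in $L^1(\mu)$ by bounded continuous functions, starting with $f_0$. The errors are uniform in $n$. Approximation in $L^2(\mu)$ shows in the same way that the autocovariances of $g$ converge, so $e(s_n,g)\to e(Z,g)$ by dominated convergence. Uniformity follows because each $e(s_n,\cdot)$ is $1$-Lipschitz on $L^2(\mu)$.
\end{proof}

\section{Universality}\label{sec:universality}

\subsection{Main results}

\begin{theorem}[Limits of time-changed ZZPs]\label{thm:main}
Suppose Assumption~\ref{ass} holds and let $Z$ be a sampler. There are speed functions with $X^{s_n}\Rightarrow Z$ if and only if $Z$ is symmetric. In that case they can be chosen so that each $s_n$ is constant outside a compact set and
\begin{equation}\label{eq:upper}
 \limsup_{n\to\infty}\mu(s_n)\le L_1(Z).
\end{equation}
Every sequence with $X^{s_n}\Rightarrow Z$ satisfies
\begin{equation}\label{eq:lower}
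 \liminf_{n\to\infty}\mu(s_n)\ge L_\infty(Z)\ge L_1(Z)/d .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In the proof of Theorem~\ref{thm:main}, the route of $X^{s_n}$ is encoded in the fine digits of its initial state. For Markov limits the route can instead be generated at random along the way, and the approximation then holds conditionally on the initial state. For $f\in L^2(\mu)$ write $P^s_tf(x,v)=\PE_{x,v}f(X^s_t)$.

\begin{theorem}[Markov limits]\label{thm:markov}
Suppose Assumption~\ref{ass} holds. Let $(P_t)$ be a $\mu$-reversible Markov semigroup that is strongly continuous on $L^2(\mu)$, and let $Z$ be its stationary process. There are speed functions satisfying \eqref{eq:upper} such that, for all $f\in L^2(\mu)$ and $T<\infty$,
\[
 \sup_{0\le t\le T}\big\|P^{s_n}_tf-P_tf\big\|_{L^2(\mubar)}\longrightarrow0 .
\]
If $(P_t)$ is ergodic, the supremum may be taken over all $t\ge0$.
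\end{theorem}
\begin{proof}
See Appendix~\ref{app:markov}.
\end{proof}

Both theorems remain true if the $n$-th base process is given a sufficiently small positive refreshment rate; see Lemma~\ref{lem:smooth}.

The construction rests on one property of motion along diagonals. A particle reflected inside a cube meets each face exactly once per period. If exactly two faces are open, a particle that enters through one must therefore leave through the other. A corridor of cubes thus carries the ZZP around any number of corners without turning it back. We make $s\mu$ very large on thin corridors that follow sample paths of $Z$. We fill most of the remaining space with short dead ends on which $s\mu$ is very small. The corridors account for nearly all of the base time and the dead ends for nearly all of the clock time, so the route and the timing can be prescribed separately.

\subsection{Examples}

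\begin{example}[Standard algorithms]
The following samplers are symmetric: every $\mu$-reversible chain run at Poisson times, every $\mu$-reversible diffusion, and the $\mu$-distributed component of a reversible process on an extended space. So are the positions of the Bouncy Particle Sampler, randomised Hamiltonian Monte Carlo and the underdamped Langevin diffusion, since these processes are reversible up to a change of sign of the velocity.
\end{example}

\begin{example}[Independent sampling]
Let $Z$ be redrawn from $\mu$ at rate one. Then $L_p(Z)=\PE\|\xi-\xi'\|_p$ for independent $\xi,\xi'\sim\mu$. Thus $Z$ can be approximated at bounded cost if and only if $\mu$ has a first moment. The cost bound does not involve the heights of the barriers between modes.
\end{example}

\begin{example}[Both cost bounds are attained]
If $Z$ updates one coordinate at a time at Poisson times, as the random-scan Gibbs sampler does, then $L_1(Z)=L_\infty(Z)$. In this case \eqref{eq:upper} and \eqref{eq:lower} give the least cost exactly. At the other extreme, the standard ZZP has cost $1$, with $L_\infty=1$ and $L_1=d$.
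\end{example}

\begin{remark}[Switching rates]\label{rem:switch}
Bounded base time does not imply a bounded number of velocity switches, and no construction can bound that number in general. Let $R_n$ be the mean number of switches of $X^{s_n}$ per unit of clock time, and let $\mathrm{D}=\{x:|x_1|=\dots=|x_d|\}$. Then $\PP(X^{s_n}_t-X^{s_n}_0\notin \mathrm{D})\le tR_n$. Since $\mathrm{D}$ is closed, $X^{s_n}\Rightarrow Z$ implies
\[
 \liminf_{n\to\infty} R_n\ge\sup_{t>0}\ t^{-1}\,\PP(Z_t-Z_0\notin \mathrm{D}).
\]
The right side is infinite if, for example, $Z$ is a non-degenerate diffusion.
\end{remark}

\section{Optimal speed functions}\label{sec:optimal}

Mean square errors do not depend on the direction of time. The next result therefore needs no symmetry.

\begin{theorem}[Time changes match every sampler]\label{thm:complete}
Suppose Assumption~\ref{ass} holds. For every sampler $Z$ there are speed functions satisfying \eqref{eq:upper} with $e(s_n,g)\to e(Z,g)$ for all $g\in L^2(\mu)$. For every compact $\cG\subset L^2(\mu)$ and every $N>0$,
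\[
 \inf_{Z:\,L_\infty(Z)\le N}\ \sup_{g\in\cG}e(Z,g)\ \le\ \inf_{s:\,\mu(s)\le N}\ \sup_{g\in\cG}e(s,g)\ \le\ \inf_{Z:\,L_1(Z)<N}\ \sup_{g\in\cG}e(Z,g).
\]
\end{theorem}

The proofs for this section are in Appendix~\ref{app:optimal}. Theorem~\ref{thm:complete} reduces the optimisation of $s$ to the design of a short random tour. We apply it first to a single observable.

\begin{corollary}[Vanishing error at bounded cost]\label{cor:zero}
Suppose Assumption~\ref{ass} holds. Let $g\in L^2(\mu)$ be non-constant, put $\bar g=g-\mu(g)$, and assume that
\[
 N_0=2\int\|x\|_1\Big(1+\frac{|\bar g(x)|}{\mu(\bar g_+)}\Big)\mu(\dd x)<\infty .
\]
Then $\inf\{e(s,g):\mu(s)\le N\}=0$ for every $N>N_0$.
\end{corollary}

For the indicator of a rare event $A$ and $\xi\sim\mu$, the threshold is
\[
 N_0=2\big(\PE\|\xi\|_1+\PE[\|\xi\|_1\mid \xi\in A]+\PE[\|\xi\|_1\mid \xi\notin A]\big).
\]
It depends on how far away $A$ lies, and involves no factor $1/\mu(A)$. By contrast, self-normalised importance sampling has asymptotic variance at least $\mu(|\bar g|)^2$ for every proposal. The analogy with importance sampling therefore does not predict the best error of the ZZP at a given base time.

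\begin{corollary}[Minimax rate]\label{cor:minimax}
Suppose Assumption~\ref{ass} holds and $\mu$ has a first moment. Let $\cG$ be the set of $1$-Lipschitz functions that vanish outside $[0,1]^d$. There are constants $c_1,c_2>0$, depending on $\mu$, such that for all large $N$
\[
 c_1N^{-\frac{d+2}{2d-2}}\le\inf_{s:\,\mu(s)\le N}\ \sup_{g\in\cG}e(s,g)\le c_2N^{-\frac{d+2}{2d-2}} .
\]
\end{corollary}

The speed function that achieves this rate depends on $N$. Neither corollary has an analogue for the time-changed overdamped Langevin diffusion, whose cost is also $\mu(s)$.

\begin{proposition}\label{prop:langevin}
Let $Z$ be the stationary solution of
\[
 \dd Z_t=(\nabla s-s\nabla U)(Z_t)\,\dd t+\sqrt{2s(Z_t)}\,\dd B_t
\]
for a speed function with $\mu(s)\le N$. If $g$ is $1$-Lipschitz with compact support and has variance $\sigma^2>0$ under $\mu$, then $e(Z,g)^2\ge 2\sigma^4/(2\sigma^2+N)$.
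\end{proposition}

\section{Connection to space transformations}\label{sec:space}

Let $H$ be a diffeomorphism from an open subset of $\R^d$ onto $\R^d$. Suppose that the ZZP $(Y',\Theta')$ for the density $(\mu\circ H)\,|\det DH|$ is well defined and stationary, with the usual reversal symmetry. The space-transformed ZZP is $Z_t=H(Y'_t)$. It is a symmetric sampler with velocity $DH(Y'_t)\Theta'_t$, so Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:space}
Under Assumption~\ref{ass} and the conditions above, there are speed functions with
\[
 X^{s_n}\Rightarrow H(Y'),\qquad \limsup_{n\to\infty}\mu(s_n)\le\PE\|DH(Y'_0)\Theta'_0\|_1 .
\]
\end{corollary}

For the map $H(y)=y(1-|y|^2)^{-1/2}$ considered in \cite{BV}, the operator norm of $DH$ at $H^{-1}(x)$ is $(1+|x|^2)^{3/2}$. The cost is then at most $d\int(1+|x|^2)^{3/2}\mu(\dd x)$.

The comparison in \cite{BV} takes the Jacobian determinant of $H$ as the speed function. It finds that the time-changed process moves along straight lines, while the transformed one curves and has a direction-dependent speed. Corollary~\ref{cor:space} shows that this difference disappears when $s$ is allowed to oscillate. The fine structure of a scalar speed function can carry the directional information in the whole matrix $DH$.

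\section{Discussion}\label{sec:discussion}

In terms of base time, choosing a speed function for the ZZP is as general as choosing a symmetric sampler. Any lower bound on the error that holds for all speed functions of a given cost must also hold for all samplers of smaller $\ell_1$ mean speed. A theory of optimal speed functions that is to guide practice must therefore restrict the oscillation of $s$, or charge for the switches.

The results do not provide a practical algorithm. Our speed functions are built from the law of $Z$, we give no rate of approximation, and Remark~\ref{rem:switch} shows that the switching rate must often diverge. We also make no claim about the spectral gaps or asymptotic variances of the approximating processes.

Three questions remain open. The first is the exact least cost when $L_\infty(Z)<L_1(Z)$. The second is the number of switches needed for a given accuracy. The third is whether the Bouncy Particle Sampler is also a universal base process. Our proof uses the fact that all coordinates of the ZZP move at the same speed.

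\appendix

\section{Piecewise constant base densities}\label{app:layout}

\subsection{Layouts and their smoothing}
Fix $w>0$ and call the cubes of the grid $w\Z^d$ \emph{cells}. A \emph{layout} assigns a weight $c_z\ge0$ to each cell $z$, with finitely many weights non-zero. It also assigns a number $\kappa_F\in[0,\min(c_z,c_{z'})]$ to the face $F$ between adjacent cells $z,z'$. The face is \emph{closed} if $\kappa_F=0$, and \emph{open} if $\kappa_F=c_z=c_{z'}>0$. The cost of the layout is $w^d\sum_zc_z$.

The \emph{particle} starts in a cell of positive weight and moves, in base time, with a velocity in $\{\pm1\}^d$. On reaching a face $F$ from a cell $z$, it passes with probability $\kappa_F/c_z$. Otherwise the normal component of its velocity changes sign. At a point $x\in z$, clock time accrues at rate $\mu(x)/c_z$. We write $X_t$ for the position at clock time $t$.

Whether the particle passes or turns, its $i$-th coordinate visits $w\Z$ at base times that form an arithmetic progression with step $w$. An initial state is \emph{generic} if these $d$ progressions are disjoint and do not contain $0$. Almost every state is generic, and we consider only such states.

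\begin{lemma}\label{lem:smooth}
For every layout there are speed functions $s_\eta$, constant outside a compact set, with the following properties as $\eta\to0$. The cost $\mu(s_\eta)$ tends to the cost of the layout. From every generic initial state, $X^{s_\eta}$ and $X$ can be coupled so that $\sup_{t\le T}|X^{s_\eta}_t-X_t|\to0$ in probability, for each $T$. The same holds if a constant refreshment rate of at most $\eta$ is added to the base process.
\end{lemma}

\begin{proof}
Let $\eta<w/4$. Choose a smooth $\beta:\R\to[0,1]$ that is a non-increasing function of the distance to $w\Z$, equals $1$ near $w\Z$, and vanishes at distance $\eta$ or more. For $x$ in a cell $z$, let $F_i(x)$ be the nearer of the two faces of $z$ normal to $e_i$. Put
\[
 \rho_\eta(x)=c_z\prod_{j}\big(1-\beta(x_j)\big)+\sum_i\kappa_{F_i(x)}\,\beta(x_i)\prod_{j\ne i}\big(1-\beta(x_j)\big).
\]
This function is smooth, compactly supported and bounded by $\max_zc_z$. Set $s_\eta=\eta+\rho_\eta/\mu$, so that the base density is $\rho=\rho_\eta+\eta\mu$. The claim on the cost follows by bounded convergence.

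Call the $\eta$-neighbourhood of a grid hyperplane a \emph{layer}. Outside the layers, $\rho_\eta=c_z$. At points in exactly one layer, $\rho_\eta$ depends locally only on the normal coordinate, and it decreases from $c_z$ to $\kappa_F$ as the face $F$ is approached. We have
\[
 \nabla\ln\rho=\frac{\nabla\rho_\eta}{\rho}-\frac{\eta\mu}{\rho}\nabla U .
\]
On a bounded region the last term is $O(1)$. It is $O(\eta)$ in cells of positive weight outside the layers, so there the switching rate is $O(\eta)$.

Consider a visit to a single layer. Until a switch occurs, the process approaches the face, and the switching rate of the normal coordinate is $-\frac{\dd}{\dd u}\ln\rho(Y_u)+O(1)$. All other rates are $O(1)$. The probability of reaching a point $x'$ of the approach without a switch is therefore
\begin{equation}\label{eq:reach}
 e^{O(\eta)}\,\rho(x')/c_z .
\end{equation}
While the process moves away from the face, all rates are $O(1)$. Hence, outside an event of probability $O(\eta)$, it either passes without switching or switches its normal coordinate once within distance $\eta$ of the face. By \eqref{eq:reach}, it passes with probability $\kappa_F/c_z+O(\eta)$. We couple this decision with that of the particle.

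On a bounded interval of base time the particle meets a bounded number of faces. An early turn advances the schedule of one coordinate by at most $2\eta$. For a generic initial state the $d$ progressions are a positive distance apart. Thus, for small $\eta$ and as long as the decisions agree, both processes meet the same faces in the same order, and the ZZP is never in two layers at once. With probability $1-O(\eta)$ the two base paths stay within $O(\eta)$ of each other. Refreshment at rate $\eta$ changes this probability by $O(\eta)$.

It remains to compare the clocks. Outside the layers, $1/s_\eta=\mu/c_z+O(\eta)$. The base time spent in layers is $O(\eta)$. In the layer of a face with $\kappa_F>0$ we have $\rho\ge\kappa_F$. At a closed face, \eqref{eq:reach} shows that the process reaches $\{\rho_\eta\le\sqrt\eta\}$ with probability $O(\sqrt\eta)$. Outside that event the layers contribute clock time $O(\sqrt\eta)$. The clocks therefore converge locally uniformly in probability. The clock rate of the particle is bounded above and away from zero, so the inverse clocks converge too.
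\end{proof}

\subsection{Components}
Let $a$ be a multiple of $w$. A \emph{block} of width $a$ is a cube of the grid $a\Z^d$ with constant positive weight and all interior faces open. Within each component below, all blocks have the same width and weight, and faces not mentioned are closed.
\begin{itemize}[leftmargin=5mm]
\item A \emph{corridor} is a sequence of distinct blocks in which consecutive blocks share an open face. The first and last blocks each have one further open face, and these are the two ends.
\item A \emph{dead end} is a corridor whose far end is closed.
\item A \emph{crossover}, used only when $d=2$, is a $2\times2$ square of blocks. Its interior faces and its four outer faces normal to $e_1$ are open. It is the ray version of the self-imaging couplers of optics \cite{SP}.
\item A \emph{mixer} consists of $q$ straight corridors of weight $c$, parallel to $e_1$ and stacked in the direction $e_2$, with $\kappa_F=c/2$ on the faces between them.
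\end{itemize}

\begin{lemma}\label{lem:components}
The following hold for every generic state of entry.
\begin{enumerate}[(i)]
\item A particle that enters a corridor at one end leaves at the other. It spends base time at most $2a$ in each block.
\item A particle that enters a dead end spends base time exactly $2a$ in each block. It then returns to its point of entry, with the velocity it would have had after a reflection there.
\item A particle that enters a crossover in one row leaves it on the opposite side, in the other row.
\item A particle that enters a mixer leaves it on the opposite side. As the length of the mixer divided by $a$ tends to infinity, the law of its exit corridor tends to the uniform law, uniformly in the state of entry.
\end{enumerate}
\end{lemma}

\begin{proof}
In a block with all faces closed, each coordinate has period $2a$, and each of the $2d$ faces is met exactly once per period. A particle that enters through one face therefore meets all other faces before it returns to that face. This gives (i), and also (ii) for a single block. For a longer dead end, induction shows that the face between the first two blocks acts as a closed face, apart from a pause. This gives (ii).

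In a crossover the first velocity component is constant, so the passage takes base time $2a$. In that time the height $y\in(0,2a)$ becomes $2a-y$, which gives (iii).

The first velocity component is also constant in a mixer. The second coordinate meets even and odd multiples of $a$ alternately. The law of the corridor index is therefore averaged alternately over the pairs $\{1,2\},\{3,4\},\dots$ and over the pairs $\{2,3\},\{4,5\},\dots$. The product of these two transition matrices is doubly stochastic and irreducible, with a positive diagonal. This gives (iv).
\end{proof}

We also need to spread adjacent corridors apart. In a plane of blocks, take $q$ corridors that enter column $0$ in rows $0,\dots,q-1$, and let $B\ge2$ be an integer. Corridor $i$ runs along row $i$ to column $q-1-i$, then up to row $Bi$, and then along that row to the end of column $q-1$. These corridors are disjoint. Indeed, for $i<i'$, corridor $i'$ lies above row $i$ throughout, and it is already in row $Bi'$ when corridor $i$ turns. We call this arrangement a \emph{fan}.

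\section{Realising a network}\label{app:network}

Fix $\varepsilon\in(0,1/20)$, a rational $h>0$ and $m>0$. A \emph{network} consists of the following data.
\begin{itemize}[leftmargin=5mm]
\item A finite family $\cQ$ of half-open cubes of the grid $h\Z^d$, each satisfying $\sup_Q\mu\le(1+\varepsilon)\inf_Q\mu$.
\item A finite set of \emph{stations}. Station $i$ is assigned to a cube $Q(i)\in\cQ$ with centre $a(i)$. The number $n_Q$ of stations in $Q$ satisfies $mn_Q<\mu(Q)$.
\item An injective map $\pi$ from a subset of the stations to the stations.
\end{itemize}
The \emph{walk} started from $(i,\pm)$ has $I_0=i$. In a \emph{plain} network it is $I_{j+1}=\pi^{\pm1}(I_j)$, and it stops when this is undefined. In a \emph{mixed} network $\pi$ is a permutation. Both before and after each application of $\pi^{\pm1}$, the walk then replaces its station by a uniformly chosen station of the same cube.

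Below, $C$ denotes constants that depend only on $d$.

\begin{proposition}\label{prop:network}
Take a plain or mixed network, let $\Delta>0$ and put $J=\lfloor1/(4\varepsilon)\rfloor$. There are a speed function $s$, constant outside a compact set, and disjoint sets $G_{i,\pm}\subset Q(i)\times\{\pm1\}^d$ with the following properties.
\begin{enumerate}[(a)]
\item $\displaystyle\mu(s)\le\frac m\Delta\sum_{i}\|a(\pi(i))-a(i)\|_1+\frac{Ch}\Delta+\varepsilon$, where the sum is over the domain of $\pi$.
\item $\mubar(G_{i,\pm})\ge(1-\varepsilon)m/2$.
\item From any state in $G_{i,\pm}$, the process $X^s$ can be coupled with the walk started from $(i,\pm)$ so that the following has probability at least $1-\varepsilon$. Either the walk stops before step $J$, or for all $t<(J-3)\Delta$, with $k=\lfloor t/\Delta\rfloor$,
\begin{equation}\label{eq:track}
 \|X^s_t-a(I_k)\|_1\le Ch+\sum_{j\ge0,\ |j-k|\le2}\|a(I_{j+1})-a(I_j)\|_1 .
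\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We construct a layout and then smooth it. After fixing the geometry, we choose three small parameters in order: a width $W$, a weight $c'$ and the cell width $w=W/q$, where $q$ is an integer.

\smallskip\noindent\emph{Step 1: geometry.}
In the interior of each $Q$ place one closed box for each of its stations. We require rational corners, disjoint projections on the first axis, and $\mu$-mass in $[m,(1+\varepsilon)m]$. We also require the cross-section normal to $e_1$ to be a $(d-1)$-dimensional cube, whose side we denote by $\ell$. This is possible because $mn_Q<\mu(Q)$. Each box has a left and a right \emph{terminal}, at the lowest corners of its two faces normal to $e_1$.

In a plain network, the right terminal of $i$ is to be linked to the left terminal of $\pi(i)$.

In a mixed network, we place two more boxes in each cube that has stations, again with disjoint projections on the first axis. They will hold an incoming and an outgoing mixer. On each of its two faces normal to $e_1$, such a box has $n_Q$ terminals, equally spaced in the direction $e_2$ and labelled by the stations of $Q$. The right terminal of station $i$ is linked to the left terminal $i$ of the outgoing mixer of $Q(i)$. The right terminal $i$ of that mixer is linked to the left terminal $\pi(i)$ of the incoming mixer of $Q(\pi(i))$. The right terminals of each incoming mixer are linked to the left terminals of the corresponding stations.

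Each link is drawn as a simple axis-parallel polygonal path with rational vertices. It leaves its terminal parallel to $e_1$, runs through the gap between boxes to the boundary of the cube, follows edges of the grid $h\Z^d$, and reaches the other terminal in the same way. Its length is at most $Ch$ plus the $\ell_1$ distance between the centres of the two cubes. We translate each link by its own small rational vector in general position, and reconnect it near its terminals. If $d\ge3$, any two edges have a coordinate that is constant on both, so distinct links become disjoint. If $d=2$, they meet only in finitely many transversal double crossings.

Take $W$ small and such that all corners, terminals and vertices lie in $W\Z^d$. Put
\begin{equation}\label{eq:c}
 c=\frac{m}{\Delta W^{d-1}} .
\end{equation}
Thicken each link to a corridor of width $W$ and weight $c$. If $d=2$, modify each crossing within distance $O(W)$: bend the two corridors until they are adjacent and parallel, pass them through a crossover, and bend them back. In each mixer box put a mixer of width $W$ and weight $c$, joined to the terminals by two fans. Its length stays bounded below as $W\to0$. Terminals without a link are closed.

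\smallskip\noindent\emph{Step 2: stations.}
Let $B=\ell/W$. The end of a link consists of $q^{d-1}$ faces of cells. Continue each of them into the box as a corridor of width $w$ and weight $c$. Apply fans in the directions $e_2,\dots,e_d$ in turn. Within a slab of thickness $(d-1)W$, this spreads the corridors over the cross-section with spacing $Bw$. Use the mirror image at the other end of the box. Join corresponding corridors by straight \emph{lanes} of width $w$ and weight $c$. Each of the resulting $q^{d-1}$ corridors has length at most $Ch$.

The part of the box between the two slabs is its \emph{core}. It splits into plates of $1\times B\times\dots\times B$ cells, each with one lane cell at its lowest corner. Order the cells of a plate along a Hamiltonian path that starts at the lane cell and first moves in the direction $e_2$. Make the other $B^{d-1}-1$ cells into a dead end along this path, with weight $c'<c$. Set $\kappa_F=c'$ on the face between the lane cell and the dead end. The particle enters the dead end with probability $c'/c$ when it meets this face, and always passes when it comes back.

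All unused cells have weight zero, and all faces not yet mentioned are closed.

\smallskip\noindent\emph{Step 3: cost.}
By \eqref{eq:c}, a link costs $m/\Delta$ times its length, up to an error $O(W)$. The fans, lanes and mixers cost at most $Chm/\Delta$ per station, and there are fewer than $1/m$ stations. The dead ends cost at most $c'h^d|\cQ|$. For small $W$ and $c'$, the layout therefore satisfies (a) with $\varepsilon/2$ in place of $\varepsilon$.

\smallskip\noindent\emph{Step 4: route.}
A particle that starts in a dead end reaches the lane in base time $O(B^{d-1}w)$, along a deterministic path. For a generic state in a core, define its \emph{direction} as the sign of the first velocity component when the particle is first in a lane. Let $G_{i,\pm}$ be the set of such states in the core of $i$ with direction $\pm$.

Consider the map that reflects $x_1$ in the midplane of a plate and changes the sign of $v_1$. It preserves each cell of the plate, commutes with the motion in the dead end, and reverses the direction. The two directions therefore have equal Lebesgue measure in each cell. It follows that $\mubar(G_{i,\pm})\ge m/2-O(W)$.

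By Lemma~\ref{lem:components}(ii), a visit to a dead end acts on the particle as a reflection with a pause. By parts (i), (iii) and (iv), the particle never turns back unless it reaches a closed terminal. In a plain network it thus visits the stations $\pi^{\pm j}(i)$ in order. In a mixed network, part (iv) shows that its first $J$ steps can be coupled with the walk, with a failure probability that tends to zero with $W$.

\smallskip\noindent\emph{Step 5: timing.}
Between two cores the particle spends a base time that is bounded uniformly in $W$ and $w$. It does so in cells of weight $c$, so the clock time is $O(W^{d-1})$.

Consider a passage along a lane with transverse position $x_\perp$. If we ignore the pauses, the second coordinate has period $2w$. The particle therefore meets the entrance of a dead end once in every length $2w$. Each time, independently and with probability $c'/c$, it enters and spends the clock time
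\[
 2w\,(B^{d-1}-1)\,\frac{\mu(x)+O(Bw)}{c'} ,
\]
where $x$ is the point of entry. There are $O(1/w)$ such trials. For fixed $W$ and $c'$, the total clock time of the passage has variance $O(w)$. Including the time spent in the lane itself, its mean is
\[
 \frac{B^{d-1}}{c}\int\mu(x_1,x_\perp)\,\dd x_1+O(w)
 =\Delta\,\frac{\ell^{d-1}\int\mu(x_1,x_\perp)\,\dd x_1}{m}+O(w),
\]
where the integral runs along the lane. These estimates are uniform in the state of entry. Up to $O(W)$, the last fraction lies between $(1+\varepsilon)^{-1}$ and $(1+\varepsilon)^2$.

Let $\tau_0=0$, and let $\tau_j$ be the clock time at which the particle enters the core of $I_j$. Take $W$ small, then $c'$ small, then $w$ small. By Chebyshev's inequality, with probability as close to one as we wish,
\[
 \tau_1\le(1+4\varepsilon)\Delta,\qquad|\tau_{j+1}-\tau_j-\Delta|\le4\varepsilon\Delta\quad(1\le j<J),
\]
unless the walk stops. Since $4\varepsilon J\le1$, this gives $|\tau_j-j\Delta|\le2\Delta$ for $j\le J$. If $t<(J-3)\Delta$, then $\tau_j\le t<\tau_{j+1}$ for some $j$ with $|j-k|\le2$. During this interval the particle is within $\ell_1$ distance $\|a(I_{j+1})-a(I_j)\|_1+Ch$ of both $a(I_j)$ and $a(I_{j+1})$. This proves \eqref{eq:track} for the particle.

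\smallskip\noindent\emph{Step 6: smoothing.}
The layout satisfies (a), (b) and (c) with $\varepsilon/2$ in place of the error $\varepsilon$. Apply Lemma~\ref{lem:smooth}. By Egorov's theorem, its convergence is uniform over initial states once a set of arbitrarily small measure is removed from each $G_{i,\pm}$. For small $\eta$, the speed function $s_\eta$ has the required properties, with a larger $C$.
\end{proof}

\section{Proofs of Section~\ref{sec:universality}}

In both proofs $\varepsilon\to0$, with $\Delta=\sqrt\varepsilon$, $J=\lfloor1/(4\varepsilon)\rfloor$ and $h\le\varepsilon$. Thus $\Delta\to0$, $J\Delta\to\infty$ and $h/\Delta\to0$. The family $\cQ$ tiles a box $[-R,R)^d$, where $R$ and $1/h$ are integers. We always choose $R$ first. We then take $h$ so small that $\sup_Q\mu\le(1+\varepsilon)\inf_Q\mu$ for all $Q\in\cQ$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
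Each $X^s$ is symmetric, and symmetry passes to limits. Moreover,
\begin{equation}\label{eq:speedlimit}
 \PE\|X^s_t-X^s_0\|_\infty\le\PE\int_0^ts(X^s_u)\,\dd u=t\mu(s).
\end{equation}
Fatou's lemma for weak convergence then gives \eqref{eq:lower}.

Conversely, let $Z$ be symmetric and put $M=\lceil\varepsilon^{-2}\rceil$. Choose $R$ so that $Z_\Delta,\dots,Z_{M\Delta}$ all lie in $[-R,R)^d$ with probability at least $1-\varepsilon$. For $\gamma\in\cQ^M$ let
\[
 p_\gamma=\PP(Z_{j\Delta}\in\gamma_j\text{ for }1\le j\le M).
\]
Choose an integer $D$ so large that the numbers $n_\gamma=\lfloor Dp_\gamma\rfloor$ have sum at least $(1-2\varepsilon)D$.

We form a plain network with $n_\gamma$ chains of $M$ stations for each $\gamma$. The $j$-th station of such a chain lies in $\gamma_j$, and $\pi$ maps it to the next station of the chain. Put $m=(1-\varepsilon)/(DM)$. By stationarity,
\[
 n_Q\le D\sum_{j=1}^M\PP(Z_{j\Delta}\in Q)=DM\mu(Q),
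\]
so $mn_Q<\mu(Q)$. Let $s$ be given by Proposition~\ref{prop:network}. Since $mn_\gamma\le p_\gamma/M$, part (a) gives
\[
 \mu(s)\le\frac{\PE\|Z_\Delta-Z_0\|_1+Ch}{\Delta}+\varepsilon\le L_1(Z)+o(1).
\]

Start the process from $\mubar$. If the initial state lies in some $G_{i,\pm}$, record the type $\gamma$ of the chain containing $i$, the rank $r$ of $i$ in that chain, and the sign. By (b), each triple $(\gamma,r,\pm)$ has probability at least $(1-\varepsilon)mn_\gamma/2$. These lower bounds are at most $p_\gamma/(2M)$, and their sum is at least $1-4\varepsilon$. The law of the triple is therefore within $4\varepsilon$, in total variation, of the law of three independent variables: the sequence of cubes containing $Z_\Delta,\dots,Z_{M\Delta}$, a uniform rank and a uniform sign.

Under the latter law, $J<r\le M-J$ with probability at least $1-\varepsilon$. For such $r$, stationarity and symmetry show that $(Z_{(r\pm j)\Delta})_{0\le j\le J}$ has the law of $(Z_{j\Delta})_{0\le j\le J}$. We can therefore couple $X^s$, the walk and $Z$ so that, with probability $1-O(\varepsilon)$, the bound \eqref{eq:track} holds and $Z_{j\Delta}\in Q(I_j)$ for all $j\le J$. On this event, for fixed $t$ and $k=\lfloor t/\Delta\rfloor$,
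\[
 \|X^s_t-Z_t\|_1\le Ch+\|Z_t-Z_{k\Delta}\|_1+\sum_{j\ge0,\ |j-k|\le2}\|Z_{(j+1)\Delta}-Z_{j\Delta}\|_1 .
\]
The right side contains at most six increments of $Z$, each over a time at most $\Delta$. It tends to zero in probability, which proves the convergence of finite-dimensional distributions. \qed

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}
Fix a sequence of bounded Lipschitz functions that is dense in $L^2(\mu)$. All the operators involved are contractions, so it suffices to treat $f$ in this sequence.

Choose $R$ so that $Z_0$ and $Z_\Delta$ both lie in $[-R,R)^d$ with probability greater than $1-\varepsilon^2$. Let $\Pi$ be conditional expectation under $\mu$ given the cube of $h\Z^d$. Since $\Pi$ tends strongly to the identity as $h\to0$, we can choose $h$ so that
\begin{equation}\label{eq:galerkin}
 \|(\Pi P_\Delta)^k\Pi f-P_{k\Delta}f\|_{L^2(\mu)}\le\varepsilon
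\end{equation}
for all $k\le J$ and for the first $J$ functions of the sequence.

Put $p_{QQ'}=\PP(Z_0\in Q,Z_\Delta\in Q')$, which is symmetric in $Q,Q'$. For $Q,Q'\in\cQ$ let $n_{QQ'}=\lfloor Dp_{QQ'}\rfloor$, where $D$ is so large that these numbers have sum at least $(1-\varepsilon^2)D$. Assign $n_Q=\sum_{Q'}n_{QQ'}$ stations to $Q$, and put $m=(1-\varepsilon)/D$. Then $n_Q\le D\mu(Q)$, so $mn_Q<\mu(Q)$. By symmetry, there is a permutation $\pi$ that sends exactly $n_{QQ'}$ stations from $Q$ to $Q'$, and $\pi^{-1}$ has the same property. Apply Proposition~\ref{prop:network} to this mixed network. As before, (a) gives $\mu(s)\le L_1(Z)+o(1)$. By (b), the sets $G_{i,\pm}$ have total measure at least $1-3\varepsilon$.

In either direction, $Q(I_j)$ is a Markov chain with transition probabilities $n_{QQ'}/n_Q$. Let $(K_j)$ be the chain on all cubes of $h\Z^d$ with transition probabilities $p_{QQ'}/\mu(Q)$, started at the cube containing $X^s_0$. Both transition probabilities are at least $n_{QQ'}/(D\mu(Q))$. A step from $Q$ can therefore be coupled with failure probability at most $1-n_Q/(D\mu(Q))$, where $n_Q=0$ for $Q\notin\cQ$. Under $\mubar$ the chain $(K_j)$ is stationary, so the probability of a failure in $J$ steps is at most $J\varepsilon^2\le\varepsilon$.

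Each pair $(K_j,K_{j+1})$ has the law of the cubes containing $(Z_0,Z_\Delta)$. By \eqref{eq:track}, the distance between $X^s_t$ and the centre of $K_{\lfloor t/\Delta\rfloor}$ therefore tends to zero in probability, uniformly in $t\le T$. All the couplings were made conditionally on $(X^s_0,V^s_0)$. Taking conditional expectations, and using that $f$ is bounded and Lipschitz, we obtain
\[
 \sup_{t\le T}\big\|P^s_tf-(\Pi P_\Delta)^{\lfloor t/\Delta\rfloor}\Pi f\big\|_{L^2(\mubar)}\longrightarrow0 .
\]
The first claim now follows from \eqref{eq:galerkin} and the strong continuity of $(P_t)$.

If $(P_t)$ is ergodic, the spectral theorem gives $P_Tf\to\mu(f)$ in $L^2(\mu)$ as $T\to\infty$. For $t\ge T$, contractivity gives
\[
 \|P^s_tf-P_tf\|_{L^2(\mubar)}\le\|P^s_Tf-\mu(f)\|_{L^2(\mubar)}+\|P_Tf-\mu(f)\|_{L^2(\mu)} .
\]
Letting $\varepsilon\to0$ and then $T\to\infty$ completes the proof. \qed

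\section{Proofs of Section~\ref{sec:optimal}}\label{app:optimal}

\subsection{Proof of Theorem~\ref{thm:complete}}
Extend $Z$ to a stationary process indexed by $\R$. Put $Z'_t=Z_{\zeta t}$, where $\zeta$ is an independent uniform sign. Then $Z'$ is a symmetric sampler with the same mean speeds and autocovariances as $Z$. Theorem~\ref{thm:main} and Lemma~\ref{lem:transfer}, applied to $Z'$, give the first claim and the upper bound. For the lower bound, $X^s$ is itself a sampler, and $L_\infty(X^s)\le\mu(s)$ by \eqref{eq:speedlimit}. \qed

\subsection{Proofs of Corollaries~\ref{cor:zero} and~\ref{cor:minimax}}
Take random points $\xi_1,\dots,\xi_n$ and random weights $\alpha_i\ge0$ with sum one, such that $\PE\sum_i\alpha_i\delta_{\xi_i}=\mu$. Their \emph{tour} visits the points cyclically, stays at $\xi_i$ for time $\alpha_i$, and is shifted in time by an independent uniform variable on $[0,1]$. It is a sampler $Z$, and with $\xi_{n+1}=\xi_1$ we have
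\[
 \int_0^1g(Z_t)\,\dd t=\sum_i\alpha_ig(\xi_i),\qquad L_1(Z)\le\PE\sum_i\|\xi_{i+1}-\xi_i\|_1 .
\]

For Corollary~\ref{cor:zero} we use the two-point decomposition from Skorokhod's embedding. Draw $(\xi_1,\xi_2)$ from the probability measure
\[
 \frac{\bar g(x)-\bar g(y)}{\mu(\bar g_+)}\,\mathbf 1\{\bar g(x)>0\ge\bar g(y)\}\,\mu(\dd x)\,\mu(\dd y).
\]
Put $\alpha_1=-\bar g(\xi_2)/(\bar g(\xi_1)-\bar g(\xi_2))$ and $\alpha_2=1-\alpha_1$. Then $\alpha_1\bar g(\xi_1)+\alpha_2\bar g(\xi_2)=0$. Since $\mu(\bar g_+)=\mu(\bar g_-)$, we also have $\PE\sum_i\alpha_i\delta_{\xi_i}=\mu$. The sum of the laws of $\xi_1$ and $\xi_2$ has density at most $1+|\bar g|/\mu(\bar g_+)$ with respect to $\mu$. The tour therefore has $e(Z,g)=0$ and $L_1(Z)\le2\PE\|\xi_1-\xi_2\|_1\le N_0$. Theorem~\ref{thm:complete} gives the result.

For Corollary~\ref{cor:minimax} we combine stratified sampling \cite{Hab} with Bakhvalov's random signs \cite{Bak}; see \cite{EGNS} for related deterministic quadrature along curves. Constants may now depend on $\mu$. The class $\cG$ is compact in $L^2(\mu)$ by the Arzel\`a--Ascoli theorem. Split $[0,1]^d$ into $q^d$ equal cubes $A_1,\dots,A_{q^d}$, ordered so that consecutive cubes are adjacent. Let $A_0$ be the complement of $[0,1]^d$.

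For the upper bound, draw independent points $\xi_i\sim\mu(\cdot\mid A_i)$ and put $\alpha_i=\mu(A_i)$. Since $\mu$ has a first moment, the tour has $L_1(Z)\le Cq^{d-1}$. For $g\in\cG$,
\[
 e(Z,g)^2\le\sum_{i\ge1}\mu(A_i)^2\,\frac d{q^2}\le Cq^{-d-2}.
\]
Take the largest $q$ with $Cq^{d-1}<N$ and apply Theorem~\ref{thm:complete}.

For the lower bound, let $\mu(s)\le N$. The path $(X^s_t)_{t\le1}$ is continuous, with mean $\ell_\infty$ length at most $N$. On average it meets at most $C(1+qN)$ of the cubes. Choose $q$ of order $N^{1/(d-1)}$ so that this is at most $q^d/2$. For $i\ge1$ let $b_i(x)$ be the distance from $x$ to the complement of $A_i$, so that $\mu(b_i)\ge q^{-d-1}/C$. For independent uniform signs $\zeta_i$, the function $g=\sum_i\zeta_ib_i$ belongs to $\cG$. Averaging over the signs gives
\[
 \sup_{g\in\cG}e(s,g)^2\ge\sum_{i\ge1}e(s,b_i)^2\ge\sum_{i\ge1}\PP\big(X^s_t\notin A_i\text{ for all }t\le 1\big)\,\mu(b_i)^2\ge q^{-d-2}/C .
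\]
This is the claimed lower bound. \qed

\subsection{Proof of Proposition~\ref{prop:langevin}}
The diffusion is $\mu$-reversible, and its Dirichlet form at $g$ is $\mu(s|\nabla g|^2)\le N$. By the spectral theorem and Jensen's inequality, the autocovariance of $g$ at lag $t$ is at least $\sigma^2e^{-bt}$, where $b=N/\sigma^2$. Therefore
\[
 e(Z,g)^2\ge2\sigma^2\int_0^1(1-t)e^{-bt}\,\dd t=2\sigma^2\,\frac{b-1+e^{-b}}{b^2}\ge\frac{2\sigma^2}{2+b},
\]
where the last step uses $e^{-b}\ge(2-b)/(2+b)$. \qed

\end{document}
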